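# Recursive Interpolation Estimators and a Geometric Law of Large Numbers for Norms on Every Complex Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

A positive-definite matrix defines a Euclidean norm, and the Fisher-Rao geodesic between two such norms is their complex interpolation. The recursive Karcher expectation estimator therefore makes sense for arbitrary equivalent norms on a complex Banach space. We prove that it obeys a strong law of large numbers, with no assumption on the space. For i.i.d. norms with separable range and a finite first moment, the estimates converge almost surely, uniformly on the unit ball, to a non-random norm. For finitely supported distributions we give a variational formula for the limit, and we show that the number of samples needed for a given accuracy is bounded in terms of the weights and the diameter of the support alone. The bound is not explicit. The limit extends both the Karcher mean and Calderón's interpolation, and it commutes with duality. The proof rests on a non-adapted coupling of two Walsh Brownian motions.

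## 1 Introduction

The average of vectors $X_1,X_2,\dots$ can be updated one sample at a time, by moving the fraction $1/(k+1)$ of the way from the current average to $X_{k+1}$. Ho, Cheng, Salehian and Vemuri [10] run this update along the geodesics

$$\mathbf A\#_\theta\mathbf A'=\mathbf A^{1/2}(\mathbf A^{-1/2}\mathbf A'\mathbf A^{-1/2})^\theta\mathbf A^{1/2}\tag{1}$$

of the manifold $\mathbf P_n$ of positive-definite matrices. For samples of finite variance they obtain convergence to the Karcher expectation, a case of Sturm's theorem for Hadamard spaces [19]. They also point out that the update needs only geodesics, which raises the question of how far the law of large numbers extends.

The known extensions closest to ours use one of two structures. One is a curvature bound, as in [19] and the quantitative $L^1$ law of Pischke [16]. The other is the differential calculus of positive operators on a Hilbert space. With it, Lim and Pálfia [12] proved the conjectured strong law in operator norm, and Léka and Pálfia [11] treat other operator means.

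This paper studies a setting in which neither tool is available. Identify $\mathbf A$ with the norm $\langle\mathbf Ax,x\rangle^{1/2}$. Then Equation 1 is Calderón's complex interpolation [6] (see [5]), which joins any two equivalent norms on a complex Banach space. Semmes [18] developed the view of these curves as geodesics. In finite dimensions, the samples are now circled convex bodies rather than ellipsoids.

It is not clear beforehand what the limit should be. The interpolation method for families of Coifman, Cwikel, Rochberg, Sagher and Weiss [7] places the norms on a circle. Its result depends on their arrangement (Cwikel and Janson [9]), even for three Euclidean norms (Qiu [17]). The symmetrization procedures of [1, 14] remove the dependence on order, but they are batch constructions and say nothing about the recursion.

*Our main theorem states that for integrable i.i.d. equivalent norms on any complex Banach space, the recursive estimator converges almost surely to a norm determined by their distribution.* No convexity, smoothness, reflexivity or approximation property is assumed. To our knowledge, the earlier laws for this recursion cover only Hilbertian norms.

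Section 2 collects background on interpolation and on Walsh's Brownian motion. Section 3 states the algorithm and the theorem, and Section 4 proves it. Section 5 gives applications.

## 2 Preliminaries

**Norms.** Let $V$ be a complex Banach space and $\mathcal N(V)$ the set of its equivalent norms. This set is complete under the metric

$$\mathbf d(X,X')=\sup_{x\ne0}\big|\log\|x\|_X-\log\|x\|_{X'}\big|.$$

For $0<\theta<1$, the interpolated norm is

$$\|x\|_{[N,X]_\theta}=\inf_F\max\Big\{\sup_y\|F(iy)\|_N,\ \sup_y\|F(1+iy)\|_X\Big\}.$$

Here $F$ is bounded and continuous on $0\le\operatorname{Re}z\le1$, holomorphic inside, and $F(\theta)=x$. We put $[N,X]_0=N$ and $[N,X]_1=X$. We use four classical facts [4, Chapter 4].

- **(I1)** It suffices to use functions $F$ with values in a finite-dimensional subspace.
- **(I2)** A multilinear map with norms $c_0,c_1$ at the endpoints has norm at most $c_0^{1-\theta}c_1^\theta$ at $\theta$.
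- **(I3)** $[N,X]_\theta^*=[N^*,X^*]_\theta$ isometrically. For equivalent norms this follows from Calderón's duality theorem and Bergh's theorem [3].
- **(I4)** $\big[[N,X]_s,[N,X]_t\big]_\theta=[N,X]_{(1-\theta)s+\theta t}$.

Applying (I2) to the identity gives

$$\mathbf d([N,X]_\theta,[N',X']_\theta)\le(1-\theta)\,\mathbf d(N,N')+\theta\,\mathbf d(X,X').\tag{2}$$

Since $[N,N]_\theta=N$, this and the triangle inequality give $\mathbf d(N,[N,X]_\theta)=\theta\,\mathbf d(N,X)$.

**Walsh's Brownian motion.** Fix positive weights $w_1,\dots,w_m$ with sum one. Walsh's motion [2] starts at the common origin of $m$ rays. Its distance $R$ from the origin is a reflecting Brownian motion, and each excursion independently takes ray $a$ with probability $w_a$. Write $R=W+L$, with $W$ a Brownian motion and $L$ the local time at zero. The motion is strong Markov and has Brownian scaling. Every centered square-integrable functional of it is a stochastic integral with respect to $W$ [2, Section 4].

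Add an independent real Brownian motion $Y$ and put $B=W+iY$. A *path* $\omega$ is a trajectory of the pair, with law $\mathbb P$ and filtration $(\mathcal F_t)$. Following Varopoulos [21], define the spaces of analytic random variables

$$\mathcal H_0=\Big\{\int_0^\infty u_t\,dB_t:\ u\text{ predictable},\ \mathbb E\!\int_0^\infty|u_t|^2dt<\infty\Big\},\qquad\mathcal H=\mathbb C+\mathcal H_0.$$

They have the following properties.

- Since $\langle B,B\rangle=0$, we have $\mathbb E[fg]=\mathbb Ef\,\mathbb Eg$ on $\mathcal H$, and Itô's formula for holomorphic functions has no second-order term.
- By the representation property, every centered real $f\in L^2$ equals $\int u\,dW+\int v\,dY$. It is thus the real part of $\int(u-iv)\,dB\in\mathcal H_0$.
- If the integrand of $f\in\mathcal H_0$ vanishes up to a stopping time $\alpha$, then $f$ times any bounded $\mathcal F_\alpha$-measurable variable lies in $\mathcal H_0$.

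**Labels and runs.** Let $\sigma_\ell$ be the first time that $L=\ell$, and $T_h$ the first time that $R=h$. Put $\tau(\ell,h)=\sigma_\ell\wedge T_h$. The *label* $\lambda(\ell,h)$ is the ray occupied at $T_h$ if $T_h<\sigma_\ell$, and is $0$ otherwise. We have

$$\mathbb P(\lambda(\ell,h)\ne0)=1-e^{-\ell/h}\le\ell/h.\tag{3}$$

The ray occupied at $T_1$ is denoted by $\lambda_\infty$.

Suppose that $R_\alpha=h<n$ at a stopping time $\alpha$. The *run from $h$ toward $n$* lasts from $\alpha$ to the first later time $\beta$ with $R_\beta\in\{0,n\}$. Its *endpoint* is $z=h+B_\beta-B_\alpha$. Given $\mathcal F_\alpha$, this is the exit point from the strip $0<\operatorname{Re}z<n$ of a planar Brownian motion started at $h$. The run *succeeds* if $\operatorname{Re}z=n$, which has probability $h/n$. If $\psi$ is bounded and continuous on the closed strip and holomorphic inside, then $\psi(z)-\psi(h)$ is an integral with respect to $B$ over the run.

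## 3 Algorithm and Theorem

Throughout, a random norm is a Borel random element of $\mathcal N(V)$ with values in a separable subset. It is *integrable* if $\mathbb E\,\mathbf d(X,N)<\infty$ for some, hence every, $N\in\mathcal N(V)$.

**Recursive Interpolation Estimator.** Given i.i.d. random norms $X_1,X_2,\dots$, set

$$M_1=X_1,\qquad M_{k+1}=[M_k,X_{k+1}]_{1/(k+1)}.\tag{4}$$

For Euclidean norms this is the estimator of [10].

**Theorem 1 (Geometric Law of Large Numbers for Norms).** *Let $V$ be any complex Banach space, and let $X_1,X_2,\dots$ be i.i.d. random norms with law $\mu$.*

*(a) If $X_1$ is integrable, there is a non-random $\Lambda(\mu)\in\mathcal N(V)$ such that $\mathbf d(M_k,\Lambda(\mu))\to0$ almost surely and in mean. Otherwise $M_k$ diverges almost surely.*

*(b) If $\mu=\sum_{a=1}^mw_a\delta_{N_a}$, then*

$$\|x\|_{\Lambda(\mu)}^2=\inf\Big\{\mathbb E\|Z\|_{N_{\lambda_\infty}}^2:\ Z=x+\sum_lf_lv_l,\ f_l\in\mathcal H_0,\ v_l\in V\Big\},\tag{5}$$

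*where the sums are finite.*

*(c) There are numbers $\varepsilon_k(w)\to0$, depending only on the weights, with the following property. If $\mu$ is as in (b) and $\mathbf d(N_a,N_b)\le D$ for all $a,b$, where $D>0$, then for all $t>0$,*

$$\mathbb P\big(\mathbf d(M_k,\Lambda(\mu))\ge e^D\varepsilon_k(w)+t\big)\le e^{-2kt^2/D^2}.$$

## 4 Proof of the Main Theorem

We will realize $M_k$ inside a Walsh path and compare it with Equation 5. This requires turning nearly analytic $V$-valued variables into analytic ones. For general $V$, orthogonal projection gives no control of norms, so we construct a substitute for the positive kernel of Fejér.

Consider two paths $\omega,\omega'$. Primes refer to the second path, and $\mathbb E'$ integrates over it. Call a real function *balanced* if it equals $\operatorname{Re}G$, where $G\in L^2(\mathbb P\otimes\mathbb P)$ and

$$G(\cdot,\omega')\in\mathcal H_0\ \text{ for a.e. }\omega',\qquad\overline{G(\omega,\cdot)}\in\mathcal H_0\ \text{ for a.e. }\omega.$$

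Equivalently, $G$ is an $L^2$ limit of finite sums $\sum_lf_l(\omega)\overline{g_l(\omega')}$ with $f_l,g_l\in\mathcal H_0$.

A *kernel* is a bounded function $K\ge0$ such that $K-1$ is balanced. It is the density of a coupling of $\mathbb P$ with itself, and $K[E]$ denotes the probability of $E$ under that coupling. Conditioning a kernel on $\mathcal F_\tau\otimes\mathcal F_\tau$, for a stopping time $\tau$, gives another kernel, which we call *stopped at $\tau$*.

**Theorem 2 (Master Coupling).** *For every $\varepsilon>0$ there is a kernel $K$ with $K[\lambda_\infty\ne\lambda_\infty']\le\varepsilon$.*

For $m\ge3$, Tsirelson [20] showed that two partly independent Walsh motions in a common filtration cannot be kept arbitrarily close. Our coupling is not of that kind: Lemma 2 lets a rare future event in one path change the joint law of the two pasts.

We build kernels with two rules. Both follow by applying the third property of $\mathcal H_0$ in each variable.

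**Gluing.** A tilde denotes evaluation on the paths restarted at $\sigma_\ell$. Let $K$ be a kernel stopped at $\sigma_\ell$, let $E\in\mathcal F_{\sigma_\ell}\otimes\mathcal F_{\sigma_\ell}$, and let $K_1,K_2$ be kernels. Then $K(1_E\widetilde K_1+1_{E^c}\widetilde K_2)$ is a kernel.

**Synchronizing.** Take a run from $h$ toward $n$ in each path, starting at stopping times $\alpha$ and $\alpha'$. Map the strip conformally onto the unit disc with $h\mapsto0$, and let $\zeta,\zeta'$ be the images of the endpoints. For $0<r<1$, their *synchronizer* is the Poisson kernel

$$Q=1+2\operatorname{Re}\sum_{l\ge1}r^l\zeta^l\,\overline{\zeta'}^{\,l}>0.$$

Let $\kappa$ be real, bounded and $\mathcal F_\alpha\otimes\mathcal F_{\alpha'}$-measurable, and let it vanish unless $R_\alpha=R'_{\alpha'}=h$. Then $\kappa(Q-1)$ is balanced. Success corresponds to an arc of measure $h/n$. Hence, under $Q$, the probability that both runs succeed tends to $h/n$ as $r\to1$.

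Let $A(\ell,h)$ be the event $\lambda(\ell,h)=\lambda'(\ell,h)\ne0$. By scaling, $\sup_KK[A(\ell,h)]$ depends only on $s=\ell/h$. Call it $p(s)$, and put

$$\chi=\sup_{s>0}p(s)/s.$$

Equation 3 gives $\chi\le1$. Our aim is to prove that $\chi=1$.

**Lemma 1.** *$p(s)/s\to\chi$ as $s\to0$.*

*Proof.* Let $K$ be stopped at $\tau(s,1)$, let $A=A(s,1)$, and let $n>1$. Let $Q$ synchronize the runs from $1$ toward $n$ that start at $\tau(s,1)$. Then $K+K1_A(Q-1)$ is a kernel. Letting $r\to1$ gives $p(s/n)\ge p(s)/n$, so $p(s)/s$ is non-increasing. □

The next lemma is the key step. On the event that an unmatched excursion of the first path grows very large, it makes the second path independent with a definite probability. The cost to the matched part is arbitrarily small.

**Lemma 2.** *Let $K$ be a kernel stopped at $\tau=\tau(\Delta,1)$. Write $A=A(\Delta,1)$ and $\lambda=\lambda(\Delta,1)$. Fix a ray $a$ and $0<\delta<1$, and put $q=K[\lambda=a\ne\lambda']$. Then there are $h>1$ and bounded functions $K_1(\omega,\omega')\ge0$ and $\rho(\omega)\ge0$ such that*

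$$(1-\delta)K1_A+K_1+\rho\ \text{ is a kernel},\qquad\mathbb E\rho\ge\frac{(1-\delta)q}{2h}.$$

*Moreover, $\rho$ vanishes unless $\lambda=a$ and the run from $1$ toward $h$ starting at $\tau$ succeeds. It is $\mathcal F_\beta$-measurable, where $\beta$ is the end of that run (and $\beta=\tau$ if $\lambda=0$).*

*Pro.* Put $K_0=\delta+(1-\delta)K1_{A^c}$, so that $(1-\delta)K1_A+K_0$ is a kernel. Let $C=\sup K_0$ and $b=\mathbb E'K_0$. Then $b\ge\delta$ and $\mathbb E[b1_{\lambda=a}]\ge(1-\delta)q$.

For each $\omega$, let $\Phi(\omega,\cdot)\in\mathcal H_0$ have real part $K_0(\omega,\cdot)-b(\omega)$. This is a bounded linear operation in the second variable, so $\Phi$ is jointly measurable and is $\mathcal F_\tau$-measurable in $\omega$. The martingale of $\Phi(\omega,\cdot)$ stays in the strip $|\operatorname{Re}\zeta|\le C$.

We first replace $\Phi$ by a bounded function. For small $\kappa>0$, let

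$$\psi(\zeta)=\kappa^{-1}\tan(\kappa\zeta)+C\tan^2(\kappa\zeta).$$

This is bounded and holomorphic near the strip, and $\psi(0)=0$. Taylor expansion in $x$ gives, uniformly for $|x|\le C$ and real $y$,

$$\operatorname{Re}\psi(x+iy)=x\operatorname{sech}^2(\kappa y)-C\tanh^2(\kappa y)+O(\kappa)\le x+O(\kappa).$$

Fix $\kappa$ so that the error is at most $\delta/4$, and put $\Psi=\psi(\Phi)$. Then $\Psi$ is bounded, $\Psi(\omega,\cdot)\in\mathcal H_0$, and

$$K_0-\operatorname{Re}\Psi\ge b-\delta/4\ge3b/4.\tag{6}$$

Next, let $z$ be the endpoint of the first path's run from $1$ toward $h$. For $\gamma>0$ put

$$S=\Big(\frac2{1+z}\Big)^\gamma,\qquad K_0^\sharp=K_0-1_{\lambda=a}\operatorname{Re}\big[(1-S)\overline\Psi\big].$$

The factor $1-S$ is bounded and holomorphic in $z$, and it vanishes at $z=1$. Hence $K_0^\sharp-K_0$ is balanced.

If $S$ were a number in $[0,1]$, then on $\{\lambda=a\}$ Equation 6 would give

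$$K_0^\sharp=SK_0+(1-S)(K_0-\operatorname{Re}\Psi)\ge3\delta/4.$$

In fact $|S|\le2^\gamma$ and $|\arg S|\le\pi\gamma/2$, whatever $h$ is. Fix $\gamma$ so small that $\operatorname{dist}(S,[0,1])\sup|\Psi|\le\delta/4$. Then $K_0^\sharp\ge0$.

If the run succeeds, then $|S|\le(2/(1+h))^\gamma$. Fix $h$ so large that this bound times $\sup|\Psi|$ is at most $\delta/4$. By Equation 6, $K_0^\sharp\ge b/2$ when $\lambda=a$ and the run succeeds. Let $\rho$ equal $b/2$ on that event and $0$ elsewhere, and let $K_1=K_0^\sharp-\rho$. Success has conditional probability $1/h$, which gives the bound on $\mathbb E\rho$. □

**Lemma 3.** *$\chi=1$.*

*Proof.* Suppose that $\chi<1$, and put $c=(1-\chi)/(2m)$. We use $\rho$ to pair two excursions that were both unmatched, and so exceed the supremum $\chi$.

*Nearly optimal kernels.* By Lemma 1, there is a sequence of pairs $(s,K)$ with $s\to0$ and $K[A(s,1)]/s\to\chi$. Along it, with $\lambda=\lambda(s,1)$, we eventually have

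$$K[0\ne\lambda\ne\lambda']\ge1-e^{-s}-\chi s\ge mcs.$$

Passing to a subsequence, we find a fixed ray $a$ with

$$K[\lambda=a\ne\lambda']=K[\lambda'=a\ne\lambda]\ge cs.\tag{7}$$

The equality holds because the two marginals agree.

Choose $\delta>0$ with $(1-\delta)(\chi-\delta+c/2)\ge\chi+c/4$. Take a member $(\Delta,K)$ of the sequence, stopped at $\tau(\Delta,1)$, such that $K[A]\ge(\chi-\delta)\Delta$ for $A=A(\Delta,1)$. Lemma 2 provides $h,K_1,\rho$ with

$$(1-\delta)K[A]+h\,\mathbb E\rho\ge(\chi+c/4)\Delta.\tag{8}$$

Now choose $0<\delta_1<c^2\Delta/(4h)$. Rescaling a later member of the sequence gives a length $\ell$ and a kernel $K^\circ$, stopped at $\tau(\ell,h)$, such that

$$K^\circ[A^\circ]\ge(\chi-\delta_1)\ell/h,\qquad t:=K^\circ[E]\ge c\ell/h.\tag{9}$$

Here $A^\circ=A(\ell,h)$ and $E=\{\lambda'(\ell,h)=a\ne\lambda(\ell,h)\}$ are disjoint events. All these choices now stay fixed while a final level $n$ tends to infinity. By Lemma 1, there are kernels $K^{(n)}$ with $K^{(n)}[A(\Delta,n)]=(\chi-o(1))\Delta/n$.

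*A combined kernel.* Cut both paths at $\sigma_\ell$ into an early and a late part. Consider three synchronizers of runs toward $n$.

- $Q_1$ joins the two early runs from $h$ that start at $\tau(\ell,h)$.
- $Q_2$ joins the two late runs from $1$ that start at time $\tau(\Delta,1)$ of the restarted paths.
- $Q_3$ joins a late run of the first path to an early run of the second, both from $h$. The former starts at time $\beta$ of the restarted path, and the latter at $\tau(\ell,h)$.

In each case take $r$ so close to $1$ that joint success has probability $1-o(1)$ times that of a single success. Define

$$K^*=K^\circ\big(1_{A^\circ}Q_1+1_{(A^\circ\cup E)^c}\big)\widetilde{K^{(n)}}+K^\circ1_E\Big((1-\delta)\widetilde{K1_A}\,Q_2+\widetilde K_1+\widetilde\rho\,Q_3\Big).$$

Every term is bounded and non-negative. With $Q_3$ replaced by $1$, this is a kernel by Lemma 2, synchronizing and gluing. The remaining difference is $K^\circ1_E\widetilde\rho\,(Q_3-1)$. It is balanced by the synchronizing rule, because $\widetilde\rho$ does not involve the second path. So $K^*$ is a kernel.

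*Counting agreements.* By Equation 3, each early part reaches level $n$ with probability $O(1/n)$. We identify four separate contributions to $nK^*[A(\ell+\Delta,n)]$, each up to $o(1)$.

1. On $A^\circ$, both runs of $Q_1$ succeed. This contributes $hK^\circ[A^\circ]$.
2. On $E^c$, neither early part reaches $n$, and the late parts lie in $A(\Delta,n)$. This contributes $(1-t)\chi\Delta$.
3. In the $Q_2$ term, neither early part reaches $n$, and both runs succeed. This contributes $t(1-\delta)K[A]$.
4. In the $Q_3$ term, the early part of the first path does not reach $n$, and both runs succeed. Then both paths first reach $n$ on ray $a$. This contributes $th\,\mathbb E\rho$.

The total is at most $\chi(\ell+\Delta)$ by the definition of $\chi$. Letting $n\to\infty$ and using Equations 8 and 9, we obtain

$$\chi(\ell+\Delta)\ge(\chi-\delta_1)\ell+(1-t)\chi\Delta+t(\chi+c/4)\Delta.$$

Thus $\delta_1\ell\ge tc\Delta/4\ge c^2\Delta\ell/(4h)$, contrary to the choice of $\delta_1$. □

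*Proof of Theorem 2.* Let $0<\eta<1$. Lemma 3 gives $s>0$ and a kernel $K$, stopped at $\tau(s,1)$, with $p:=K[A(s,1)]\ge(1-\eta)s$. Cut both paths at $\sigma_s,\sigma_{2s},\dots,\sigma_{ns}$ and glue $n$ copies of $K$. The $n$ pairs of pieces are then independent. In each pair the labels differ with probability at most $2(s-p)$, and both vanish with probability at most $1-p$. Hence $\lambda_\infty\ne\lambda'_\infty$ has probability at most

$$\frac{2(s-p)}p+(1-p)^n\le\frac{2\eta}{1-\eta}+(1-p)^n.$$

Take $\eta$ small and then $n$ large. □

We now return to the estimator. Let $\mu=\sum_aw_a\delta_{N_a}$ have diameter at most $D$, and *define* $\Lambda(\mu)$ by Equation 5. Minkowski's inequality shows that this is a seminorm. Jensen's inequality and the choice $Z=x$ show that it is a norm within distance $D$ of $N_1$.

**Proposition 1.** *There are numbers $\varepsilon_k(w)\to0$ such that $\mathbb E\,\mathbf d(M_k,\Lambda(\mu))\le e^D\varepsilon_k(w)$ for all such $V$ and $\mu$.*

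*Proof.* **Step 1: reading the samples from a path.** Fix $k$, and let $\alpha_k=T_{1/k}$. For $j=k-1,\dots,1$, wait for the first zero of $R$ after $\alpha_{j+1}$, and let $\alpha_j$ be the next time that $R=1/j$. Let $I_j$ be the ray occupied at $\alpha_j$. The $I_j$ are i.i.d. with law $w$, so we may take $X_j=N_{I_j}$.

For $j\ge2$, let $z_j$ be the endpoint of the run from $1/j$ toward $1$ that starts at $\alpha_j$. Put $z_1=1$ and $J=\max\{j:\operatorname{Re}z_j=1\}$. Then

$$\lambda_\infty=I_J,\qquad\mathbb P(J=j)=\frac1j\prod_{l=j+1}^k\Big(1-\frac1l\Big)=\frac1k.$$

Let $\mathcal R\subset\mathcal H_0$ consist of the integrals whose integrands are supported on these runs. Fix a word $\mathbf i=(i_1,\dots,i_k)$, and let $\mathbb E_{\mathbf i}$ denote expectation given $I=\mathbf i$. By the strong Markov property, the martingale $\mathbb P(I=\mathbf i\mid\mathcal F_t)$ is constant during each run. It is therefore orthogonal to $\mathcal R$, so $\mathbb E_{\mathbf i}$ vanishes on $\mathcal R$. By Itô's formula, $\mathcal R$ is stable under multiplication by bounded elements of $\mathbb C+\mathcal R$.

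For $f=\int_0^{T_1}u\,dB\in\mathcal H_0$, let $f^{(k)}$ be the part of the integral taken outside the runs. For every bounded $Z\in x+\mathcal R\otimes V$, where the tensor product is algebraic, we conclude that

$$\mathbb E_{\mathbf i}Z=x,\qquad\mathbb E_{\mathbf i}[fZ]=\mathbb E_{\mathbf i}[f^{(k)}Z].\tag{10}$$

Before $T_1$ and outside the runs, $R\le1/J$. Moreover $1/J\to0$ in probability as $k\to\infty$, and $R_t>0$ for almost every $t$. Dominated convergence gives

$$\mathbb E|f^{(k)}|^2\le2\,\mathbb E\int_0^{T_1}|u_t|^21_{\{R_t\le1/J\}}\,dt\longrightarrow0.\tag{11}$$

**Step 2: representing the unit ball.** Let $M_j$ be the norms computed from the word $\mathbf i$, and put $J_j=\max\{l\le j:\operatorname{Re}z_l=1\}$. We claim that if $\|x\|_{M_j}<c$, there is a bounded $Z_x\in x+\mathcal R\otimes V$ that uses only the runs of index at most $j$ and has $N_{i_{J_j}}$-norm at most $c$ almost surely.

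For $j=1$, take $Z_x=x$. For $j>1$, fact (I1) gives $c'<c$ and a function $F$ with finite-dimensional range such that

$$F(1/j)=x,\qquad\|F(iy)\|_{M_{j-1}}<c',\qquad\|F(1+iy)\|_{N_{i_j}}<c'.$$

The set $F(i\mathbb R)$ is precompact. It therefore has a finite subset that approximates each of its points within $c-c'$ in all the norms $N_a$. When $\operatorname{Re}z_j=0$, choose such an approximation $x'$ to $F(z_j)$ measurably. Take $Z_{x'}$ from the induction hypothesis with $c'$, and set

$$Z_x=F(z_j)+1_{\{\operatorname{Re}z_j=0\}}(Z_{x'}-x').$$

Runs of smaller index occur later, so $Z_x\in x+\mathcal R\otimes V$. The triangle inequality gives the norm bound, which proves the claim.

**Step 3: applying the kernel.** Take $K$ from Theorem 2, stopped at $T_1$. Choose finitely many $f_l,g_l\in\mathcal H_0$, also stopped at $T_1$, such that

$$K^\flat=1+\sum_l\Big(f_l(\omega)\overline{g_l(\omega')}+\overline{f_l(\omega)}\,g_l(\omega')\Big)$$

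satisfies $\|K-K^\flat\|_2\le\varepsilon$. Below, $\mathbb E_{\mathbf i}$ acts on the first path, and $\|\cdot\|_2$ is taken over the second. Put

$$\eta=\big\|\,\mathbb E_{\mathbf i}|K-K^\flat|\,\big\|_2+\sum_l\|g_l\|_2\,\mathbb E_{\mathbf i}|f_l^{(k)}|,\qquad y=\mathbb E_{\mathbf i}\big[K1_{\lambda_\infty\ne\lambda_\infty'}\big].$$

Equation 10 with scalar $Z=1$ gives $\|\mathbb E_{\mathbf i}K-1\|_2\le2\eta$. Since $y\le\mathbb E_{\mathbf i}K$, we have $y\le\min(y,1)+|\mathbb E_{\mathbf i}K-1|$, and so $\|y\|_2\le(\mathbb E'y)^{1/2}+2\eta$.

Let $\|x\|_{M_k}<1$, and take $Z$ from Step 2. On $\{I=\mathbf i\}$ it has norm at most $1$ in $N_{\lambda_\infty}$, and at most $e^D$ in every $N_a$. Positivity of $K$ gives

$$\|\mathbb E_{\mathbf i}[KZ]\|_{N_{\lambda'_\infty}}\le\mathbb E_{\mathbf i}K+e^Dy.$$

The variable $Z'=x+\sum_lg_l\,\mathbb E_{\mathbf i}[\overline{f_l}Z]$ is admissible in Equation 5. By Equation 10,

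$$Z'-\mathbb E_{\mathbf i}[KZ]=\mathbb E_{\mathbf i}[(K^\flat-K)Z]-\sum_l\overline{g_l}\,\mathbb E_{\mathbf i}[f_l^{(k)}Z].$$

Measured in $N_{\lambda'_\infty}$, this difference has $L^2$ norm at most $e^D\eta$. Combining the estimates and using homogeneity, we obtain for all $x$

$$\|x\|_{\Lambda(\mu)}\le\big(1+e^D\xi(\mathbf i)\big)\|x\|_{M_k},\qquad\xi(\mathbf i):=(\mathbb E'y)^{1/2}+5\eta.\tag{12}$$

**Step 4: duality.** The number $\xi(\mathbf i)$ does not depend on $V$ or on the norms. So Equation 12 also holds on $V^*$ for $\mu^*=\sum_aw_a\delta_{N_a^*}$, where the estimator is $M_k^*$ by (I3).

If $Z$ and $Z^*$ are admissible in Equation 5 for $x$ and $x^*$, then $\mathbb E\langle Z,Z^*\rangle=\langle x,x^*\rangle$. The Cauchy-Schwarz inequality gives

$$|\langle x,x^*\rangle|\le\|x\|_{\Lambda(\mu)}\|x^*\|_{\Lambda(\mu^*)}\le\big(1+e^D\xi(\mathbf i)\big)\|x\|_{\Lambda(\mu)}\|x^*\|_{M_k^*}.$$

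Taking the supremum over $x^*$ and recalling Equation 12, we find $\mathbf d(M_k,\Lambda(\mu))\le e^D\xi(\mathbf i)$.

Averaging over words and using Equation 11 gives $\mathbb E\,\xi(I)\le\sqrt\varepsilon+5\varepsilon+o(1)$ as $k\to\infty$. Let $\varepsilon_k(w)$ be the infimum of $\mathbb E\,\xi(I)$ over all choices of $\varepsilon$, $K$, $f_l$ and $g_l$. Then $\varepsilon_k(w)\to0$. □

*Proof of Theorem 1.* By Equation 2 and induction, the estimators of any two sequences satisfy

$$\mathbf d(M_k,M_k')\le\frac1k\sum_{j\le k}\mathbf d(X_j,X_j').\tag{13}$$

For finitely supported $\mu$, changing one sample therefore changes $\mathbf d(M_k,\Lambda(\mu))$ by at most $D/k$. The bounded differences inequality [13] and Proposition 1 give (c). The Borel-Cantelli lemma then gives almost sure convergence to the norm in Equation 5, which proves (b).

For general integrable $\mu$, separability provides Borel maps $\pi_n$ with finite range such that $d_n:=\mathbb E\,\mathbf d(X_1,\pi_nX_1)\to0$. Let $\Lambda_n$ be the limit for the samples $\pi_nX_j$. Equation 13 and the scalar strong law give

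$$\mathbf d(\Lambda_n,\Lambda_{n'})\le d_n+d_{n'},\qquad\limsup_k\mathbf d(M_k,\Lambda_n)\le d_n\quad\text{a.s.}$$

Likewise, $\limsup_k\mathbb E\,\mathbf d(M_k,\Lambda_n)\le d_n$. So $\Lambda_n$ converges to a norm $\Lambda(\mu)$, and $M_k$ converges to it almost surely and in mean.

If $X_1$ is not integrable, fix a norm $N$. Almost surely, $\mathbf d(X_k,N)>k$ infinitely often. Since $\mathbf d(M_{k-1},M_k)=\mathbf d(M_{k-1},X_k)/k$, the sequence $M_k$ cannot converge. □

## 5 Applications

### 5.1 Interpolation of a Distribution of Norms

Write $\Lambda(X)$ for the limit attached to the law of an integrable random norm $X$. It inherits the main properties of Calderón's method and involves no arrangement of the norms.

**Corollary 1.** *The following hold for integrable random norms on arbitrary complex Banach spaces.*

1. *$\Lambda((1-\theta)\delta_N+\theta\delta_{N'})=[N,N']_\theta$.*
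2. *$\mathbf d(\Lambda(X),\Lambda(X'))\le\mathbb E\,\mathbf d(X,X')$.*
3. *$\Lambda(X)^*=\Lambda(X^*)$ isometrically.*
4. *Let $T:V_1\times\dots\times V_n\to V_0$ be a non-zero bounded multilinear map, and let $X^0,\dots,X^n$ be jointly distributed random norms on these spaces. Then*
$$\log\|T\|_{\Lambda(X^1),\dots,\Lambda(X^n)\to\Lambda(X^0)}\le\mathbb E\log\|T\|_{X^1,\dots,X^n\to X^0}.$$

*Proof.* In part 1, (I4) gives $M_k=[N,N']_{\theta_k}$, where $\theta_k$ is the observed frequency of $N'$. Parts 2, 3 and 4 hold for $M_k$, with sample averages in place of expectations, by Equation 13, (I3) and (I2) respectively. Let $k\to\infty$. □

By part 4, $\Lambda$ is monotone and commutes with linear isomorphisms. It also takes Banach algebra norms to Banach algebra norms.

### 5.2 Convex Bodies

Norms on $\mathbb C^n$ correspond to circled convex bodies, so $\Lambda$ is a weighted geometric mean of such bodies. It commutes with polarity and with invertible complex linear maps.

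**Corollary 2.** *Given weights $w$ and $D,\varepsilon>0$, there is $k_0$ with the following property in every dimension $n$. Let $C_1,\dots,C_m\subset\mathbb C^n$ be circled convex bodies with $C_a\subset e^DC_b$ for all $a,b$, and let $C$ be their mean. For $k\ge k_0$, the unit ball of $M_k$ lies between $e^{-\varepsilon}C$ and $e^\varepsilon C$ with probability at least $1-\varepsilon$. Moreover, $\operatorname{vol}C\ge\prod_a(\operatorname{vol}C_a)^{w_a}$.*

*Proof.* The first claim is Theorem 1(c). For the second, the volume of the unit ball of $[N,X]_\theta$ is log-concave in $\theta$ [8]. Iterate this along Equation 4 and pass to the limit. □

### 5.3 Positive-Definite Matrices and Operators

For Hilbertian norms, $2\mathbf d$ is the Thompson metric. Theorem 1(a) then contains the almost sure convergence proved by Lim and Pálfia [12], who identify the limit as the Karcher mean. Consequently, the weighted Karcher mean $\mathbf G$ of positive invertible operators $\mathbf A_1,\dots,\mathbf A_m$ satisfies

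$$\langle\mathbf Gx,x\rangle=\inf\big\{\mathbb E\langle\mathbf A_{\lambda_\infty}Z,Z\rangle:\ Z\in\mathcal H\otimes V,\ \mathbb EZ=x\big\}.$$

The nonlinear mean is thus the value of a linear least-squares problem whose constraint does not involve the operators. Representations of operator concave functions by Schur complements exist on general grounds [15], and this formula gives an explicit one for the Karcher mean.

## 6 Conclusions

The recursion proposed for positive-definite matrices converges for integrable i.i.d. equivalent norms on every complex Banach space. Its limit is a common extension of the Karcher expectation and of complex interpolation. The proof replaces curvature by one coupling of Walsh's Brownian motion, which serves all spaces at once. Because Lemma 3 argues by contradiction, we obtain no explicit bound on $\varepsilon_k(w)$. We leave open the best rate valid for all spaces, as well as the cases of dependent samples and of non-equivalent norms.
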